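# A SHORT CONVERGENCE PROOF FOR MAXIMUM ENTROPY TREE SEARCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Maximum Entropy for Tree Search (MENTS) plans by sampling from a softmax policy and backing up softmax values. Its main guarantee bounds the probability of a wrong decision after $t$ simulations by $Ct\exp\{-t/(\log t)^3\}$. We give a short proof that counts the simulations reaching a rarely visited node. The proof covers unbounded subgaussian evaluations and incremental growth of the tree. It yields the stronger bound $\exp\{-ct/\log t\}$ at every depth, and a two-armed example shows that this order cannot be improved.

## CROSS REFERENCE TO RELATED WORK

The result proved here is Theorem 5 of Xiao and Huang [8]. The algorithm and its analysis also appear in [9].

## FIELD

This paper concerns online planning, specifically the error probability of Monte Carlo tree search with softmax backups.

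## BACKGROUND

A tree search uses its current estimates to choose where to sample. One very bad evaluation can therefore steer the search away from the samples that would correct it. MENTS guards against this by exploring uniformly at a rate of order $1/\log t$. In a tree of depth $D$, however, this alone guarantees a terminal node only about $t/(\log t)^D$ samples. That is too few for the stated bound when $D>3$.

## SUMMARY

Call a node *known* once it has had $m$ visits. The proof has three steps.

1. With high probability, the sample means at known terminal nodes are always accurate.
2. While they are accurate and an unknown node remains, a simulation reaches some unknown node with probability at least of order $1/\log t$. It needs uniform exploration at only one step, whatever the depth.
3. In a tree with $M$ nodes, at most $Mm$ simulations can reach an unknown node. If $m$ is a small multiple of $t/\log t$, every node is therefore likely to be known by time $t$.

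## DESCRIPTION OF THE FIGURE

FIG. 1 shows the route used in step 2, from the root $s_0$ to an unknown node $w$. The labels are lower bounds on step probabilities, where $q$ is a constant and $\lambda$ is the exploration rate.

$$
\underbrace{s_0\xrightarrow{\ q\ }\cdots\xrightarrow{\ q\ }u}_{\text{bounded estimates}}\ \xrightarrow{\ \lambda q\ }\ \underbrace{v\xrightarrow{\ q\ }\cdots\xrightarrow{\ q\ }w}_{\text{greedy actions}}
$$

FIG. 1

## DETAILED DESCRIPTION

### Planning Problem:

Consider a tree with root $s_0$, depth $D\ge1$ and $M$ nodes. Each nonterminal node $s$ has $K\ge2$ actions. Action $a$ earns $r(s,a)$ and leads to the child $sa$. Rewards and transitions are deterministic, as in the analysis of [8]. Section C removes this restriction.

A visit to a terminal node $s$ returns an evaluation $\mu(s)+\xi$. Conditionally on everything preceding the draw, the noise satisfies $\mathbb E\,e^{\theta\xi}\le e^{\theta^2\sigma^2/2}$ for all real $\theta$, where $\sigma>0$.

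For a temperature $\tau>0$ and $x\in\mathbb R^K$, write

$$
\mathcal F_\tau(x)=\tau\log\sum_a e^{x(a)/\tau},\qquad f_\tau(x)(a)=e^{(x(a)-\mathcal F_\tau(x))/\tau}.
$$

We use two elementary facts:

$$
0\le \mathcal F_\tau(x)-\max_a x(a)\le\tau\log K,\qquad |\mathcal F_\tau(x)-\mathcal F_\tau(y)|\le\|x-y\|_\infty. \tag{1}
$$

The first compares a sum with its largest term. The second holds because $\mathcal F_\tau$ is monotone and commutes with adding a constant.

The true softmax values are $V^*_{sft}(s)=\mu(s)$ at terminal nodes, and elsewhere

$$
Q^*_{sft}(s,a)=r(s,a)+V^*_{sft}(sa),\qquad V^*_{sft}(s)=\mathcal F_\tau(Q^*_{sft}(s,\cdot)).
$$

Replacing $\mathcal F_\tau$ by the maximum gives the ordinary optimal values $Q^*$. Let $a^*$ be the optimal root action and $\Delta>0$ its lead over the second best.

As in [8], the temperature is taken small enough that $a^*$ is also the unique maximizer of $Q^*_{sft}(s_0,\cdot)$. By (1), $0\le Q^*_{sft}-Q^*\le(D-1)\tau\log K$, so $(D-1)\tau\log K<\Delta$ suffices. Some condition on $\tau$ is necessary [6, Proposition 3.1].

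### Maximum Entropy MCTS:

MENTS stores an estimate $Q(s,a)$ on each edge leaving an expanded node. At an expanded node let $V(s)=\mathcal F_\tau(Q(s,\cdot))$. At a terminal node let $V(s)$ be the average of its evaluations, as in claim 1 of [8].

A simulation starts at $s_0$. At each expanded node it draws an action from

$$
\pi(a\mid s)=(1-\lambda_s)f_\tau(Q(s,\cdot))(a)+\frac{\lambda_s}{K},\qquad \lambda_s=\min\Big\{1,\frac{\varepsilon K}{\log(N(s)+1)}\Big\}. \tag{2}
$$

Here $\varepsilon>0$, and $N(s)$ counts the actions drawn at $s$ so far. The cap at 1 makes (2) a distribution, and we set $\lambda_s=1$ when $N(s)=0$.

The simulation stops at the first terminal or unexpanded node and evaluates it. If that node is nonterminal, it is expanded and its edges receive initial estimates. The traversed edges are then updated from the bottom up by $Q(s,a)\leftarrow r(s,a)+V(sa)$. For a node that has just been expanded, its evaluation stands in for $V$. Initial estimates and evaluations of nonterminal nodes may be arbitrary real numbers.

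A nonterminal node is expanded on its first visit, and $V(sa)$ changes only in simulations that visit $sa$. Hence, between simulations,

$$
Q(s,a)=r(s,a)+V(sa)\quad\text{whenever $sa$ has been visited at least twice.} \tag{3}
$$

After $t$ simulations, MENTS recommends an action $a_t$ maximizing $Q(s_0,\cdot)$.

### Convergence:

Constants may depend on the planning problem and on $\tau$ and $\varepsilon$, but not on $t$.

**Theorem 1:** For every $\eta\in(0,1]$ there is $c>0$ such that the following holds for all large $t$. With probability at least $1-\exp\{-ct/\log t\}$, after $t$ simulations the tree is fully expanded and

$$
|Q(s,a)-Q^*_{sft}(s,a)|\le\eta\quad\text{for all }(s,a).
$$

**Theorem 2:** There is $c>0$ such that, for all large $t$,

$$
\mathbb P(a_t\ne a^*)\ \le\ \exp\Big\{-\frac{ct}{\log t}\Big\}\ \le\ t\exp\Big\{-\frac{t}{(\log t)^3}\Big\}.
$$

Theorem 2 contains Theorem 5 of [8]. Its entire proof, including that of Theorem 1, is Section A. The next result is not needed for that proof, but shows that the remaining logarithm is unavoidable.

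**Theorem 3:** There is a two-armed bandit with subgaussian rewards on which, for any $\tau,\varepsilon>0$, MENTS with zero initial estimates has $\mathbb P(a_t\ne a^*)\ge\exp\{-5\varepsilon t/\log t\}$ for all large $t$.

### Relation to Earlier Analyses:

The argument in [8] first shows, for bandits, that visit counts concentrate around the proportions of the optimal softmax policy. It then proves value concentration by induction on depth, conditioned on the counts being near those proportions, and combines the two results. Dam et al. [3] extend this analysis to other regularizers. Kozakowski et al. [5] extend its bandit part to varying temperatures. The present proof uses none of the intermediate results of [8], and does not address its separate theorems on mean squared error in bandits.

The closest work, and the simplest earlier analysis we know, is by Painter et al. [6]. In a model with deterministic rewards, random transitions and no terminal noise, they bound every action probability below by a constant. They then transfer tail bounds between the visit counts of parents and children and induct over levels, obtaining the rate $e^{-ct}$. With Gaussian evaluations there is no such constant, and Theorem 3 shows that this rate fails.

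We share with [6] the observation that bounded values keep softmax probabilities away from zero, but need it only along part of one path. A single count over the whole tree then replaces the induction on tail bounds. No tail bound is passed between levels, so the drift of payoffs at internal nodes never has to be analyzed.

Known nodes and the pigeonhole count come from the analyses of $E^3$ [4] and R-max [1]. The example for Theorem 3 adapts the idea of starving the best arm after unlucky early samples, used in [2, Theorem 1]. The new ingredient is Lemma 2.

## A. Proofs for Tree Search

Fix the budget $t$, a tolerance $\eta\in(0,1]$ and an integer $m\ge2$. A node of the full tree is *known* if at least $m$ completed simulations have visited it. The search is *accurate* if $|V(s)-\mu(s)|\le\eta$ at every known terminal node.

The first lemma is standard. It uses Ville's inequality [7]: a nonnegative supermartingale starting at 1 ever reaches a level $x>0$ with probability at most $1/x$.

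**Lemma 1.** The probability that the search is ever inaccurate is at most $2M\exp\{-m\eta^2/(2\sigma^2)\}$.

**Proof:** Fix a terminal node. Let $n_i$ be its number of visits and $S_i$ the sum of its noise terms after $i$ simulations. With $\theta=\eta/\sigma^2$, the process $\exp\{\theta S_i-\theta^2\sigma^2n_i/2\}$ is a supermartingale starting at 1. If $n_i\ge m$ and $S_i>\eta n_i$, it exceeds $\exp\{m\eta^2/(2\sigma^2)\}$. Apply Ville's inequality, repeat for $-S_i$, and sum over terminal nodes. ∎

Set

$$
B=1+\max|\mu|+D\,(\max|r|+\tau\log K),\qquad q=e^{-3B/\tau}\le\frac1K,
$$

$$
\lambda=\min\Big\{1,\frac{\varepsilon K}{\log(t+1)}\Big\},\qquad p=\lambda q^D.
$$

**Lemma 2.** Suppose that, before one of the first $t$ simulations, the search is accurate and some node is unknown. Given the past, that simulation visits an unknown node with probability at least $p$.

**Proof:** The *greedy path* from a node $s$ follows actions maximizing $Q$, with ties broken in a fixed way. It stops as soon as it is at an unknown or terminal node, possibly $s$ itself. Call $s$ *anchored* if this path ends at a known terminal node.

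In that case every node on the path is known. By (1) and (3), $V$ changes by at most $\max|r|+\tau\log K$ along each step. By accuracy, $|V|\le1+\max|\mu|$ at the end. Thus $|V(s)|\le B$ for every anchored $s$.

The probability (2) is a convex combination of a softmax probability and $1/K$, so it is at least the smaller of the two. It is also at least $\lambda/K$. This gives three bounds for a step out of a known nonterminal node.

- A step from an anchored node $s$ to an anchored child $sa$ has probability at least $q$, because its softmax probability is $e^{(r(s,a)+V(sa)-V(s))/\tau}\ge e^{-3B/\tau}$.
- A greedy step has probability at least $1/K\ge q$.
- Any step has probability at least $\lambda/K\ge\lambda q$.

Take a path from the root to an unknown node. Unknown nodes are not anchored, so this path has a first non-anchored node $v$. Follow it as far as $v$, and then follow the greedy path from $v$, which must end at an unknown node (FIG. 1).

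Every node on this route before the last is known and nonterminal, so the simulation does not stop early. The route has at most $D$ steps. All of them are of the first two kinds, except the step into $v$ when $v\ne s_0$. The simulation therefore follows the route with probability at least $\lambda q^D$. ∎

### A.1 Proof of Theorem 1

Let $Y_i$ count those of the first $i$ simulations that visit a node unknown at their start. Each node accounts for at most $m$ of them, so $Y_t\le Mm$.

Let $E_i$ be the event that the hypothesis of Lemma 2 holds before each of the simulations $1,\dots,i$, with $E_0$ the sure event. Then $E_i\subseteq E_{i-1}$, and $E_i$ is determined before simulation $i$. On $E_i$, that simulation halves $2^{-Y}$ with conditional probability at least $p$. Hence

$$
\mathbb E\big[\mathbb I\{E_i\}\,2^{-Y_i}\big]\le(1-p/2)\,\mathbb E\big[\mathbb I\{E_{i-1}\}\,2^{-Y_{i-1}}\big].
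$$

Iterating and using $Y_t\le Mm$ gives $\mathbb P(E_t)\le2^{Mm}e^{-pt/2}$.

Take $t$ large enough that $pt\ge8M$, and choose $m=\lfloor pt/(4M)\rfloor$. Then $m\ge2$ and $m\ge pt/(8M)$. By Lemma 1, except with probability at most

$$
\exp\Big\{-\frac{pt}{4}\Big\}+2M\exp\Big\{-\frac{\eta^2pt}{16M\sigma^2}\Big\}, \tag{4}
$$

the search is always accurate and $E_t$ fails.

When this happens, every node is known after $t$ simulations, and every terminal estimate is within $\eta$ of its mean. By (3) and the second inequality in (1), the error bound $\eta$ passes up the tree to every $Q(s,a)$.

For large $t$ we have $p=\varepsilon Kq^D/\log(t+1)$, so (4) is at most $\exp\{-ct/\log t\}$ for some $c>0$. ∎

### A.2 Proof of Theorem 2

Apply Theorem 1 with $2\eta<Q^*_{sft}(s_0,a^*)-\max_{a\ne a^*}Q^*_{sft}(s_0,a)$. On the event it provides, $a^*$ has the strictly largest estimate at the root, so $a_t=a^*$. The second inequality of the theorem holds once $c(\log t)^2\ge1$. ∎

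## B. Proof of the Bandit Lower Bound

To prove Theorem 3, give the root two terminal children and zero edge rewards. Action 1 has $\mathcal N(1,1)$ evaluations and action 2 always returns 0, so $a^*=1$. Let $t\ge2$, and number the rounds from the first action drawn. There are at most $t$ rounds.

The first round selects action 1 and observes a value in $[-\tau\log t-1,\,-\tau\log t]$ with probability at least

$$
\frac{1}{2\sqrt{2\pi}}\exp\{-(\tau\log t+2)^2/2\}.
$$

Until action 1 is selected again, its estimate is negative and its softmax probability is at most $1/t$. By (2), its probability in round $j\ge2$ is then at most $\min\{1/2,\ 1/t+\varepsilon/\log j\}$. Since $1-x\ge e^{-2x}$ on $[0,1/2]$, it is not selected again within the budget with conditional probability at least

$$
\exp\Big\{-2-2\varepsilon\sum_{j=2}^t\frac1{\log j}\Big\}\ \ge\ \exp\Big\{-2-\frac{2\varepsilon\sqrt t}{\log2}-\frac{4\varepsilon t}{\log t}\Big\},
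$$

where the sum was split at $\sqrt t$. In that case MENTS recommends action 2. The product of the two probabilities exceeds $\exp\{-5\varepsilon t/\log t\}$ for large $t$. ∎

## C. Random Rewards and Transitions

Suppose that action $a$ at $s$ produces a fresh draw $(R,s')$ from a fixed law. Here $R$ is subgaussian, and $s'$ ranges over finitely many children, each of probability at least $\beta>0$. Then $Q^*_{sft}(s,a)=\mathbb E[R+V^*_{sft}(s')]$. Following the empirical backup of [6], let $Q(s,a)$ be the average of $R+V(s')$ over past draws, using the current values $V$.

Insert a *chance node* with value $Q(s,a)$ between $s$ and these children, and count it in $M$. Theorems 1 and 2 remain true, with three changes to Section A.

1. **Lemma 1.** Accuracy also requires that, at each known chance node, the average of $R+V^*_{sft}(s')$ be within $\eta$ of $Q^*_{sft}(s,a)$. These draws are subgaussian, so the lemma holds with a larger $\sigma$. Accuracy bounds the average reward at such a node by $1+\max|Q^*_{sft}|+\max|V^*_{sft}|$ in absolute value. Use this number in place of $\max|r|$ in $B$.

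2. **Lemma 2.** A greedy path may move to any child of a known chance node. A node is anchored if all greedy paths from it end at known terminal nodes. The greedy child of an anchored decision node is anchored, as are all children of an anchored chance node. Induction on height therefore bounds anchored values by $B$ as before. From $v$, follow a greedy path that ends at an unknown node. The route gains at most $D$ chance steps, so the lemma holds with $p=\lambda(q\beta)^D$.

3. **Section A.1.** The count is unchanged. When errors are passed up the tree, each level of chance nodes adds at most $\eta$. Run the argument with $\eta/(D+1)$ in place of $\eta$.

## What is proved is:

1. With subgaussian evaluations and the temperature condition of [8], MENTS recommends a suboptimal action with probability at most $\exp\{-ct/\log t\}$ for all large $t$. This implies Theorem 5 of [8].

2. A bound of the same form holds for the probability that any edge estimate misses its true softmax value by more than a fixed tolerance.

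3. Under these assumptions, the order $t/\log t$ in item 1 cannot be improved.
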